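\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}

\title{\textbf{How Deep Must an Interaction Tree Be? Sharp Rates for Subgroup Discovery Under Covariate-Dependent Dropout}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Interaction trees for longitudinal data choose each split by maximizing a Wald statistic that compares two subgroup treatment effects. The standard error depends on who stays on treatment and in follow-up, so the subgroups do too, even with unlimited data. We determine how deep such a tree must be to leave at most $\eps$ of the variance of an additive treatment effect unexplained. Suppose the conditional variance of the efficient influence function varies by a factor $\kappa$ across baseline covariates. The worst-case depth has exact order $\kappa/\eps$ in general and exact order $1/\eps+\sqrt{\kappa/\eps}$ in Lipschitz models, with constants free of the number of covariates. With a pooled standard error the order is $1/\eps$. For sustained treatments $\kappa$ can grow geometrically with the number of visits, and then so can the number of subgroups required. A finite sample theorem shows that this already happens with one covariate, a linear effect and logistic dropout.

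\section{Introduction}

In studies of sustained treatments, few people may follow a regime to the end, and the chance of doing so can differ greatly between kinds of patients. \citet{yang2022b} studied weight gain on dolutegravir using the health records of 84,445 people, of whom 517 remained both on the drug and under observation through the last period. To find effect modifiers in such data they introduced the Subgroup Discovery for Longitudinal Data (SDLD) algorithm. It is an interaction tree \citep{su2009,yang2022a} that scores a split by the squared difference between two targeted maximum likelihood estimators (TMLEs), divided by its estimated variance. The appeal of the method is that a few splits may summarize how the effect varies. Its authors state a consistency theorem, but that theorem gives no rate and its conditions do not involve the splitting criterion.

Much more is known for the least squares criterion of classification and regression trees (CART) \citep{breiman1984,scornet2015,chi2022}. In particular, \citet{klusowski2024} showed that depth $D$ gives approximation error $O(1/D)$ for additive functions of bounded variation. The squared $t$-statistic with a \emph{pooled} variance \citep{athey2016}, applied to a pseudo-outcome, orders splits in the same way as CART. \citet{cattaneo2026} prove this and remark that it can fail for sandwich standard errors, which they leave aside. Their lower bounds, like the classical results on end-cut preference \citep{breiman1984,ishwaran2015}, concern unbalanced splits caused by noise, and are compatible with small integrated error. \citet{xu2026} extend them to weak signals and observe that unbalanced CART splits need not harm rates. Unequal variances have been studied by simulation for CART \citep{ruth2016}, and for inference after fitting a weighted least squares interaction tree \citep{nakamura2026}. We know of no work that determines what the unpooled standard error costs in tree size.

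In this paper, we find that cost up to universal constants, jointly in the accuracy $\eps$ and the variance ratio $\kappa$. A routine comparison with CART shows that depth $O(\kappa/\eps)$ suffices. We prove that this is optimal in general, and that in Lipschitz models the exact order is instead $1/\eps+\sqrt{\kappa/\eps}$. The lower bounds hold for integrated error, with efficient estimators and an infinite sample. Long follow-up is known to increase the sample size that an analysis needs. For these trees it also increases the number of subgroups needed, and more data do not remove the problem.

\section{Data structure and target parameter}\label{sec:data}

There are $T=K+1$ visits. At visit $k=0,\dots,K$ we record covariates $L_k$, a binary treatment $A_k$ and a dropout indicator $C_k$. The outcome $Y$ is recorded at the end for those who remain. Write $X=L_0\in[0,1]^J$. We compare two static regimes $a_1,a_0$ that differ at the first visit, and write $Y^a$ for the outcome under regime $a$ without dropout. Assume consistency, sequential exchangeability and positivity. Define
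\[
\tau(x)=\E[Y^{a_1}-Y^{a_0}\mid X=x],\qquad P(w)=\Pr(X\in w),\qquad \delta(w)=\E[\tau(X)\mid X\in w].
\]
The \emph{error} of a tree $\psi$ is the heterogeneity left inside its terminal nodes,
\[
\cR(\psi)=\sum_{w\text{ terminal}}P(w)\Var[\tau(X)\mid X\in w].
\]
Any estimator that is constant on these nodes has integrated squared error at least $\cR(\psi)$. We say that $\psi$ \emph{explains} the fraction $1-\cR(\psi)/\Var[\tau(X)]$.

Let $I^a_k$ indicate following regime $a$ without dropout through visit $k$, and let $g^a_k$ be the product of the corresponding conditional probabilities. Put $Q^a_{K+1}=Y$ and $Q^a_k=\E[Q^a_{k+1}\mid L_0,\dots,L_k,I^a_k=1]$, and define
\[
Z=Z^{a_1}-Z^{a_0},\qquad Z^a=Q^a_0+\sum_{k=0}^K\frac{I^a_k}{g^a_k}(Q^a_{k+1}-Q^a_k).
\]
Then $\E[Z\mid X]=\tau(X)$, and the efficient influence function of $\delta(w)$ is $I(X\in w)\{Z-\delta(w)\}/P(w)$ \citep{bang2005,vanderlaan2012}. Write
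\[
\sigma^2(x)=\Var[Z\mid X=x],\qquad v(w)=\Var[Z\mid X\in w].
\]
The terms in each sum are martingale differences, and the two sums have disjoint supports. Hence, if $g_K^a\ge\eta^T/2$ for both regimes,
\begin{equation}\label{eq:horizon}
\sigma^2(x)\le2\eta^{-T}\{\Var[Y^{a_1}\mid X=x]+\Var[Y^{a_0}\mid X=x]\}.
\end{equation}

The following \emph{reference design} attains this order. Treatment $A$ is assigned by a fair coin and never changed. At each visit a person remains in the study with probability $\pi(X)\in[\eta,1]$, independently given $X$. The outcome is $(A-\tfrac12)\tau(X)+\xi/2$, where $\xi$ is an independent random sign. If $I$ indicates completion of the study, then for always versus never treating,
\begin{equation}\label{eq:ref}
Z=\tau(X)+(2A-1)\,\xi I\,\pi(X)^{-T},\qquad \sigma^2(x)=\pi(x)^{-T}.
\end{equation}
Thus any covariate law, any bounded effect and any variance function with values in $[1,\eta^{-T}]$ occur together in a longitudinal study with a bounded outcome.

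\section{Depth of the SDLD tree}

\subsection{Population interaction tree}

A split divides a box $t$ into two children $l,r$ of positive probability, using a set $\{x_j<z\}$ or $\{x_j\le z\}$. With efficient estimators and consistent variance estimators, the SDLD splitting statistic divided by the sample size converges to the \emph{Wald criterion}
\begin{equation}\label{eq:G}
G(l,r)=\frac{\{\delta(l)-\delta(r)\}^2}{v(l)/P(l)+v(r)/P(r)}.
\end{equation}
A \emph{population tree} of depth $D$ splits every node at a maximizer of $G$, for $D$ levels. Ties are broken arbitrarily, and a node with no split is carried to the next level. Appendix~\ref{app:other} shows that maximizers exist. A pruned subtree with $M$ terminal nodes has error at least that of the tree of depth $M-1$. Lower bounds on depth are therefore lower bounds on the number of reported subgroups, under any pruning and selection rule.

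The \emph{pooled criterion} replaces both $v(l)$ and $v(r)$ in \eqref{eq:G} by $\{P(l)v(l)+P(r)v(r)\}/P(t)$.

\subsection{Sharp rates}

We use the following assumptions, in which $\kappa,\Lambda\ge1$.
\begin{itemize}
\item[A.1] $\tau(x)=\sum_j\tau_j(x_j)$, where the $\tau_j$ are right-continuous and their total variations sum to at most one.
\item[A.2] $1\le\sigma^2(x)\le\kappa$ for all $x$.
\item[A.3] $X$ has a positive density $f$ on $[0,1]^J$. In each coordinate separately, $\tau$ and $\log f$ are $1$-Lipschitz and $\sigma/\sqrt\kappa$ is $\Lambda$-Lipschitz.
\end{itemize}
Assumption A.1 is the setting of \citet{klusowski2024}. It excludes pure interactions, on which greedy trees fail for other reasons. Up to the units of the outcome, A.1 and A.2 require the total variation of the effect to be no larger than the smallest noise standard deviation. The covariates may be dependent.

Let $D_{\rm all}(\eps,\kappa)$ be the least depth at which every population tree has error at most $\eps$, for every $J$ and every law satisfying A.1--A.2. Define $D_{\rm Lip}(\eps,\kappa,\Lambda)$ in the same way under A.1--A.3. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

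\begin{theorem}\label{thm:main}
There is a universal $\eps_0>0$ such that, for all $0<\eps\le\eps_0$ and $\kappa,\Lambda\ge1$,
\begin{align}
c\,\frac\kappa\eps\ &\le\ D_{\rm all}(\eps,\kappa)\ \le\ C\,\frac\kappa\eps,\label{eq:all}\\
c\left(\frac1\eps+\sqrt{\frac\kappa\eps}\right)\ &\le\ D_{\rm Lip}(\eps,\kappa,\Lambda)\ \le\ C\left(\frac1\eps+\Lambda\sqrt{\frac\kappa\eps}\right).\label{eq:lip}
\end{align}
The lower bounds hold however ties are broken. For the pooled criterion, both depths lie between $c/\eps$ and $C/\eps$.
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. The pooled upper bound is the population form of the result of \citet{klusowski2024}. The upper bound in \eqref{eq:all} combines their inequality with the usual argument for weak greedy algorithms \citep{temlyakov2000}. The new statements are the lower bound in \eqref{eq:all} and both bounds in \eqref{eq:lip}.

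For fixed $\Lambda$, the worst-case error at depth $D$ therefore has order $\min\{1,\kappa/D\}$ in general and $\min\{1,1/D+\kappa/D^2\}$ in Lipschitz models. To express this in terms of follow-up, fix $\eps$ and consider studies with bounded outcome variances and $g_K^a\ge\eta^T/2$. By \eqref{eq:horizon} and \eqref{eq:ref}, the relevant $\kappa$ has order $\eta^{-T}$. The worst-case depth then has exact order
\[
\eta^{-T}\ \text{ in general},\qquad \eta^{-T/2}\ \text{ in Lipschitz models},\qquad 1\ \text{ with pooling}.
\]

One identity explains these rates. For a split of $t$, let $s$ be a child of smaller probability and $\bar s$ the other child. Write
\begin{gather*}
p=P(s)/P(t),\qquad q=1-p,\qquad u=\delta(s)-\delta(t),\qquad \gamma=pu^2/q,\\
v=v(t),\qquad v_s=v(s),\qquad R=\Var[\tau(X)\mid X\in t].
\end{gather*}
The split lowers the average within-node variance of $\tau$ from $R$ to $R-\gamma$. Also $v=pv_s+qv_{\bar s}+\gamma$ and $\delta(s)-\delta(\bar s)=u/q$. Substituting in \eqref{eq:G},
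\begin{equation}\label{eq:id}
\Gamma:=\frac{G}{P(t)}=\frac{\gamma}{qv_s+pv_{\bar s}}=\frac{u^2}{W},\qquad W=v-\gamma+(1-2p)\frac{v_s}{p}.
\end{equation}

Informally, if $t$ contains a poorly observed group, then $v$ is large and $W$ is almost the same for all children with $v_s/p\ll v$. The criterion then rewards an extreme effect and almost ignores subgroup size. It behaves like the one-sided extremes criterion that \citet{buja2001} designed for a different purpose. In a smooth model, halving $p$ gains about $p$ in the numerator and costs about $v_s/(pv)$ in relative variance, which suggests $p\approx\sqrt{v_s/v}$. The upper bound in \eqref{eq:lip} rests on the observation that each such thin split uses up a definite amount of a concave function of $v$.

\subsection{Estimated trees and balanced criteria}

The next result, proved in Appendix~\ref{app:other}, carries both sides of Theorem~\ref{thm:main} to large samples. Its hypothesis is uniform consistency of the estimated statistic $\widehat G$, however the nuisance functions are fitted.

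\begin{proposition}\label{prop:transfer}
Fix $D$ and a law satisfying A.1--A.2. Grow a tree $\widehat\psi$ of depth $D$ from $n$ observations by maximizing $\widehat G$ at each node that has a permissible split. Suppose that $|\widehat G/n-G|\to0$ in probability, uniformly over permissible splits of boxes. Suppose also that for some $\alpha_n\to0$, with probability tending to one, all splits with $\min\{P(l),P(r)\}\ge\alpha_n$ are permissible. Then the distance from $\cR(\widehat\psi)$ to the set of errors of population trees of depth $D$ tends to zero in probability.
\end{proposition}

Pooling is one way to remove the dependence on $\kappa$. Multiplying the Wald criterion by an arbitrarily small power of $p$ also removes it.

\begin{proposition}\label{prop:beta}
Let $0<\beta\le1$. Under A.1--A.2, the population tree that maximizes $p^\beta G$ has error at most $C_\beta D^{-\beta/2}$ at depth $D$, where $C_\beta$ depends only on $\beta$.
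\end{proposition}

\section{Discovering subgroups when the effect is linear and dropout is monotone}

The laws that attain Theorem~\ref{thm:main} for every $\eps$ are specially constructed, but a simple model already shows the dependence on $T$. Take the reference design with $X$ uniform on $[0,1]$ and $\tau(x)=x$. A first split at $z$ explains the fraction $3z(1-z)$. The pooled criterion chooses $z=1/2$ and explains 75\%.

Suppose there is no dropout for $X\le1/2$, and retention is $\eta$ per visit for $X>1/2$. Put $\kappa=\eta^{-T}$. At the root, the numerator of \eqref{eq:G} is $1/4$ for every $z$. The denominator increases on $[1/2,1)$, and for $z\le1/2$ it equals
\[
\frac1{12}+\frac1z+\frac1{1-z}+\frac{\kappa-1}{2(1-z)^2}.
\]
Its minimizer solves $(1-z)(1-2z)=(\kappa-1)z^2$, so $z=2/(3+\sqrt{4\kappa-3})$. Table~\ref{tab} evaluates this formula.

\begin{table}[h]
\centering
\begin{tabular}{rrcc}
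\toprule
Visits $T$ & $\kappa$ & First Wald split & Heterogeneity explained\\
\midrule
4 & 4.2 & 0.299 & 63\%\\
8 & 17.3 & 0.179 & 44\%\\
12 & 72.2 & 0.100 & 27\%\\
24 & 5220 & 0.014 & 4\%\\
\bottomrule
\end{tabular}
\caption{\label{tab}First population split when half the cohort has 70\% retention per visit. The treatment effect is the same in every row, and the pooled split explains 75\% in every row.}
\end{table}

Now let $\pi:[0,1]\to[\eta,1]$ be any nonincreasing function, and take $n\ge2$ independent observations. We give the algorithm the true nuisance functions. It estimates $\delta(w)$ by the mean of $Z$ over the $n(w)$ observations in $w$, and estimates the variance of this mean by $\widehat v(w)/n(w)$, where $\widehat v(w)$ is the empirical variance with divisor $n(w)$. A split is permissible if each child has at least $n_{\min}\ge1$ observations. The following theorem is proved in Appendix~\ref{app:sample}.

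\begin{theorem}\label{thm:sample}
For $0<b\le1/4$ and $\kappa=\eta^{-T}$, define
\[
h=\frac1{\sqrt b}\left\{\frac{\pi(1-2b)}{\pi(b)}\right\}^{T/2}+\left(\frac{\kappa\log n}{n}\right)^{1/3}+\frac{n_{\min}}n .
\]
There is a universal $C$ such that, if $Ch\le b$, the following hold with probability at least $1-C/n$.
\begin{itemize}
\item[(a)] For every $D\le b/(Ch)$, the Wald tree of depth $D$ has a terminal node of probability at least $1-CDh$. It explains at most the fraction $3CDh$.
\item[(b)] If $n_{\min}\ge\kappa\log n$, the first split of the pooled tree explains at least $3/4-Ch$.
\end{itemize}
\end{theorem}

Fix a strictly decreasing $\pi$, such as a logistic function, and let $T\to\infty$ with $\kappa\log n\le n_{\min}=o(n)$. With probability tending to one, every pruned Wald tree with a bounded number of subgroups explains a vanishing fraction of the heterogeneity. One pooled split of the same data explains nearly 75\%. Once $n$ is so large that the first term dominates $h$, explaining more than the fraction $3b$ takes at least $cb^{3/2}\{\pi(b)/\pi(1-2b)\}^{T/2}$ Wald subgroups.

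\section{Discussion}

The Wald statistic measures the evidence that two subgroups differ. When precision varies greatly between patients, the split with the strongest evidence can explain very little heterogeneity, and Theorem~\ref{thm:main} gives the exact worst-case cost in depth. The thin subgroups do have extreme effects, which may be of interest in themselves. If the aim is a compact summary, the results support growing the tree with the pooled criterion. The Wald statistic can still be used to assess each split on independent validation data, where its null distribution does not depend on the rule that chose the split. Pooling does need protection against single large weights, which is the role of $n_{\min}$ in Theorem~\ref{thm:sample}(b).

Theorem~\ref{thm:main} concerns approximation error for additive effects. Its proof uses only the first two conditional moments of $Z$, so it applies to any estimator with influence function $I(X\in w)\{Z-\delta(w)\}/P(w)$ for a fixed unbiased pseudo-outcome $Z$. It does not cover misspecified working models whose limits change from node to node. Theorem~\ref{thm:sample} assumes known nuisance functions, and for fitted TMLEs we have only the conditional statement in Proposition~\ref{prop:transfer}. We have not reanalyzed the dolutegravir data and draw no conclusion about the subgroups found there.

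\appendix

\section{Upper bounds on depth}\label{app:upper}

We use the notation of \eqref{eq:id}. By A.1, $\tau$ takes values in an interval of length one, so $|u|\le1$ and $\gamma\le R\le1/4$. Together with A.2, this gives
\begin{equation}\label{eq:basic}
1\le v(w)\le\kappa+\tfrac14,\qquad W\ge v-\gamma\ge\E[\sigma^2(X)\mid X\in t]\ge\tfrac45v .
\end{equation}

\subsection{General models}

The first assertion of the next lemma is the argument of \citet{klusowski2024}.

\begin{lemma}\label{lem:basic}
Under A.1--A.2, at a node with $R>0$ the supremum of $p|u|$ over splits is at least $R$. Every split has $\Gamma\ge(pu)^2/v$. A maximizer of $\Gamma$ satisfies
\[
\Gamma\ge R^2/v,\qquad u^2\ge\tfrac45R^2,\qquad \gamma\ge(qv_s+pv_{\bar s})R^2/v .
\]
\end{lemma}

\begin{proof}
Writing $\tau_j(x)=\tau_j(0)+\int_{(0,1]}I(x\ge z)\,d\tau_j(z)$ gives
\[
R=\sum_j\int_{(0,1]}\Cov[\tau(X),I(X_j\ge z)\mid X\in t]\,d\tau_j(z).
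\]
Each covariance is zero or has absolute value $p|u|$ for some split, so A.1 gives the first assertion. Since $pv_s\le v$, we have $p^2W\le(p^2+1-2p)v\le v$, which gives the second. The rest follows from \eqref{eq:id} and \eqref{eq:basic}.
\end{proof}

Let $\cR_D$ be the error at depth $D$. Lemma~\ref{lem:basic} gives $\gamma\ge R^2/(\kappa+1/4)$ at every node. Averaging over nodes and using Jensen's inequality, $\cR_{D+1}\le\cR_D-\cR_D^2/(\kappa+1/4)$. Taking reciprocals gives $\cR_D\le(\kappa+1/4)/D$, the upper bound in \eqref{eq:all}.

The pooled criterion equals $P(t)\gamma/(v-\gamma)$, so it maximizes $\gamma=(pu)^2/(pq)$. Its split has $\gamma\ge4R^2$, and in the same way $\cR_D\le1/(4D)$.

\subsection{Lipschitz models}

We first bound how thin the selected child can be.

\begin{lemma}\label{lem:width}
Under A.1--A.3, a maximizer of $\Gamma$ at a node with $R>0$ satisfies
\[
p\ge c\min\left\{\Big(\frac Rv\Big)^{1/2},\ \Big(\frac{R^2}v\Big)^{1/3},\ \frac1\Lambda\Big(\frac{v_s}\kappa\Big)^{1/2}\right\}.
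\]
\end{lemma}

\begin{proof}
We may assume $p\le c_0\Lambda^{-1}(v_s/\kappa)^{1/2}$ for a small universal $c_0$. In particular $p\le2c_0\le1/32$. The child $s$ is a slab at one end of $t$ in some coordinate $j$. Let $s'\supset s$ be the slab at the same end with conditional probability $16p$, and use primes for the corresponding split. Given $X\in t$, the density of $X_j$ has a $1$-Lipschitz logarithm on an interval of length at most one, so it is at least $1/e$. Hence $s'$ has width $\ell\le44p$.

Let $y,y'$ be values of $x_j$ in $s'$. The conditional densities of the other coordinates given $X\in t$ and $X_j=y$ or $X_j=y'$ have ratio between $e^{-2\ell}$ and $e^{2\ell}$. Their total variation distance is thus at most $2\ell$. By A.1 and A.3,
\begin{gather*}
\big|\E[\tau\mid t,X_j=y']-\E[\tau\mid t,X_j=y]\big|\le3\ell,\\
\E[\sigma^2\mid t,X_j=y']\le2e^{2\ell}\big(\E[\sigma^2\mid t,X_j=y]+\Lambda^2\kappa\ell^2\big).
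\end{gather*}
Average over $y$ in $s$ and $y'$ in $s'$, and note that $\Lambda^2\kappa\ell^2\le44^2c_0^2v_s$. For small $c_0$ we obtain $|u-u'|\le132p$ and $v_{s'}\le3v_s+1/4\le4v_s$. Therefore
\[
W'\le v+\frac{v_s}{4p},\qquad v+\frac{v_s}{2p}\le W\le v+\frac{v_s}p .
\]
Optimality of $s$ means $(u'/u)^2\le W'/W$. Since $1-x^2\le2|1-x|$ for all real $x$,
\[
\frac18\min\Big\{1,\frac{v_s}{pv}\Big\}\le\frac{W-W'}W\le1-\Big(\frac{u'}u\Big)^2\le\frac{264p}{|u|}.
\]
If $v_s/p\le v$, this gives $p^2\ge c|u|v_s/v\ge cR/v$ by Lemma~\ref{lem:basic}. Otherwise it gives $p\ge c|u|$. In that case $u^2=\Gamma W\ge R^2/(2pv)$ yields $p^3\ge cR^2/v$.
\end{proof}

For $0<\rho\le1$, define
\[
\Phi(v)=\Big(\frac v\rho\Big)^{1/2}+\Big(\frac v{\rho^2}\Big)^{1/3}+\Lambda\sqrt\kappa\,(1-v^{-1/2}),\qquad \Psi(t)=\frac R{\rho^2}+\Phi(v).
\]
Call a node \emph{active} if $R\ge\rho/8$.

\begin{lemma}\label{lem:potential}
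Under A.1--A.3, the decrease $\Psi(t)-p\Psi(s)-q\Psi(\bar s)$ is nonnegative for every split. For the selected split of an active node it is at least a universal $c>0$.
\end{lemma}

\begin{proof}
The first term of $\Psi$ decreases by $\gamma/\rho^2$. If $\phi$ is concave, differentiable and nondecreasing, its tangent at $v$ and the inequality $q(v_{\bar s}-v)\le p(v-v_s)$ give
\begin{equation}\label{eq:tangent}
\phi(v)-p\phi(v_s)-q\phi(v_{\bar s})\ge p\{\phi(v)-\phi(v_s)-\phi'(v)(v-v_s)\}\ge0.
\end{equation}
This applies to each term of $\Phi$ and proves nonnegativity.

Let the node be active. If $v_s\ge v/4$, Lemma~\ref{lem:basic} gives $\gamma\ge R^2/8\ge\rho^2/512$, which suffices. Suppose $v_s<v/4$. For $\phi(v)=v^{1/2}$, $v^{1/3}$ and $1-v^{-1/2}$, the expression in braces in \eqref{eq:tangent} is at least $v^{1/2}/8$, $v^{1/3}/9$ and $v_s^{-1/2}/4$, respectively. So $\Phi$ decreases by at least
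\[
\frac p9\left\{\Big(\frac v\rho\Big)^{1/2}+\Big(\frac v{\rho^2}\Big)^{1/3}+\Lambda\Big(\frac\kappa{v_s}\Big)^{1/2}\right\}.
\]
This is at least $c$, by Lemma~\ref{lem:width} and $R\ge\rho/8$.
\end{proof}

\noindent\textbf{Proof of the upper bound in \eqref{eq:lip}:}
Put $H(\rho)=1/\rho+\Lambda\sqrt{\kappa/\rho}$. Since $(\kappa/\rho^2)^{1/3}=(\sqrt{\kappa/\rho})^{2/3}(1/\rho)^{1/3}$, every node has $0\le\Phi(v)\le CH(\rho)$.

Fix the law. Let $d(\rho)$ be the least depth at which every population tree, grown from \emph{any} box as root, has error at most $\rho$ conditionally on that box. It is finite by the bound for general models, and $d(1)=d(1/4)=0$.

Take $\rho\le1/4$ and grow a tree from any box, with all probabilities conditional on that box. At level $d(\rho)$ the average of $\Psi$ is at most $CH(\rho)$. By Lemma~\ref{lem:potential}, the total probability of active nodes, summed over this and all later levels, is at most $CH(\rho)$. Thus, for a universal $B_0$, within $B_0H(\rho)$ further levels there is a level whose active nodes have total probability at most $1/64$. Grow $d(4\rho)$ levels more. The inactive nodes of that level now contribute at most $\rho/8$ to the error, and the active ones at most $4\rho/64$. The sum is less than $\rho/4$, so
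\[
d(\rho/4)\le d(\rho)+d(4\rho)+B_0H(\rho).
\]
We have $H(\rho/4)\ge2H(\rho)\ge4H(4\rho)$. If $d\le2B_0H$ at $\rho$ and $4\rho$, it follows that
\[
d(\rho/4)\le(1+\tfrac12+\tfrac12)B_0H(\rho/4).
\]
By induction, $d(4^{-k})\le2B_0H(4^{-k})$ for all $k\ge0$. Choose $k$ with $\eps/4<4^{-k}\le\eps$. \qed

\section{Lower bounds on depth}\label{app:lower}

By \eqref{eq:ref}, it is enough to specify the law of $X$ and the functions $\tau$ and $\sigma$. We do not optimize constants.

\subsection{The term $1/\eps$}\label{app:easy}

Let $X$ be uniform on $[0,1]^m$, with $\tau(x)=m^{-1}\sum_jx_j$ and $\sigma=1$. This law satisfies A.1--A.3. In any tree of depth at most $m/2$, each terminal node leaves at least $m/2$ coordinates uncut, so the error is at least $1/(24m)$. Taking $m=\lfloor1/(25\eps)\rfloor$ shows that every criterion needs depth $c/\eps$.

\subsection{General models}

Let $m\ge40$ and $N=\lfloor m\kappa/20\rfloor$. The covariates $X_0,\dots,X_m$, which can be rescaled to $[0,1]$, follow a mixture with two parts.
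\begin{itemize}
\item With probability $1/m$, $X_0$ is uniform on $\{1,\dots,N\}$, $X_1=\dots=X_m=(-1)^{X_0}$, and $\sigma^2=1$.
\item Otherwise $X_0=N+1$, $X_1,\dots,X_m$ are independent random signs, and $\sigma^2=\kappa$.
\end{itemize}
Let $\tau(X)=(2m)^{-1}\sum_{j\ge1}X_j$. Then A.1--A.2 hold. We show that at each node $t=\{X_0\ge k\}$ with $k\le N$, the selected split removes only $\{X_0=k\}$.

Condition on $t$. Let $\alpha\ge1/(mN)$ be the probability of $\{X_0=k\}$. The first part of the mixture has probability at most $1/m$, and $|\delta(t)|\le\alpha/2$ because the signs alternate. Removing one value of $X_0$ gives $v_s=1$ and criterion
\[
\Gamma_1\ge\frac{(1-\alpha)^2}{4(v+1/\alpha)}\ge\frac{0.95}{4(v+1/\alpha)}\ge\frac{0.95}{4(2\kappa+m^2\kappa/20)}>\frac4{m^2\kappa}.
\]
Removing $i\ge2$ values gives $p=i\alpha\le1/m$ and $|u|\le1/(2i)+\alpha/2\le(1+1/m)/(2i)$. By \eqref{eq:id} and \eqref{eq:basic}, $W\ge\frac45(v+1/\alpha)/i$. Hence
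\[
\Gamma_i\le\frac58\cdot\frac{(1+1/m)^2}{4(v+1/\alpha)}<\Gamma_1 .
\]
Finally, consider a split on $X_j$ with $j\ge1$. It has $p\ge(1-1/m)/2$. For $j'\notin\{0,j\}$,
\[
\Cov[X_j,X_{j'}]=\Pr(X_0\le N)-(\E X_j)^2\in[0,1/m].
\]
So $p|u|=|\Cov[\tau(X),X_j]|/2\le1/(2m)$, and $|u|\le1/(m-1)$. Also $W\ge(1-1/m)\kappa$ by \eqref{eq:basic}. Thus $\Gamma<2/(m^2\kappa)<\Gamma_1$.

It follows that $\{X_0=N+1\}$ is a terminal node at depth $N$. It contributes $(1-1/m)/(4m)>1/(5m)$ to the error. Taking $m=\lfloor1/(6\eps)\rfloor$ proves the lower bound in \eqref{eq:all}. \qed

\subsection{Lipschitz models}

We make the tree work through a small sawtooth in one covariate while it ignores $m$ other effect modifiers.

\emph{Construction.} Fix $\nu=10^{-3}$ and $\zeta=\nu^3$, and write $\langle y\rangle$ for the fractional part of $y$. Let $\omega$ be the continuous function of period one that equals $1-2y$ on $[\zeta,1-\zeta]$, vanishes at the integers, and is linear in between. Put
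\[
\Omega(y)=\int_0^y\omega,\qquad \Omega_0(y)=\langle y\rangle(1-\langle y\rangle).
\]
Both functions take values in $[0,1/4]$, and $|\Omega-\Omega_0|\le\zeta$. Let $S(y,z)$ and $S_0(y,z)$ be their chord slopes over $[y,z]$. Then
\begin{equation}\label{eq:chord}
|S(y,z)-S_0(y,z)|\le2\nu\quad\text{if }z-y\ge\nu^2.
\end{equation}
For an integer $k$, direct calculation gives
\begin{align}
S_0(k+a,k+b)&=1-a-b, &&0\le a<b\le1,\label{eq:within}\\
S_0(k-a,k+b)&=\frac{b-a}{b+a}(1-a-b), &&0<a,b\le1.\label{eq:across}
\end{align}

Let $m\ge1/\nu$ be a multiple of four, let $(X_0,\dots,X_m)$ be uniform on the cube, and set
\[
\tau(x)=\frac\zeta m\Big\{\omega(mx_0)I(x_0\le\tfrac12)+\frac1{10}\sum_{j=1}^mx_j\Big\},\qquad \sigma(x)=\max\{1,\sqrt\kappa\,(x_0-\tfrac12)\}.
\]
The slopes of $\omega$ are at most $1/\zeta$ in absolute value, and the total variations of the components of $\tau$ sum to at most $3\zeta$. So A.1--A.3 hold with $\Lambda=1$. Assume for now that $\kappa\ge B_1m$, for a sufficiently large universal $B_1$.

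Consider a node $t=\{mX_0\ge y\}$ with $0\le y\le m/4$. It has $v\ge\kappa/24$. The conditional mean of $\omega(mX_0)I(X_0\le1/2)$ is $-\mu$, where $\mu=\Omega(y)/(m-y)\in[0,\nu]$. For each split put $U=mu/\zeta$. There are three kinds of split.
\begin{itemize}
\item A split on $X_j$ with $j\ge1$ has $|U|\le1/20$.
\item A split on $X_0$ with $s$ on the right has $s\subset\{X_0\ge1/2\}$, so $|U|=\mu$.
\item A \emph{left cut} has $s=\{y\le mX_0<z\}$. If $z-y\ge1$, then $|U|\le1/4+\nu$. If $z-y\le1$, then $U=S(y,z)+\mu$, $v_s\le5/4$ and $p\ge(z-y)/m$.
\end{itemize}

\emph{Step 1: the selected split is a short left cut.} Put $M=\max\{1-2\langle y\rangle,\langle y\rangle\}\ge1/3$. Choose
\[
z_0=\begin{cases}y+\nu&\text{if }\langle y\rangle\le1/3,\\ \lceil y\rceil&\text{if }1/3<\langle y\rangle\le1-\nu^2,\\ \lceil y\rceil+\nu&\text{otherwise.}\end{cases}
\]
Then $\nu^2\le z_0-y\le1$, and \eqref{eq:within}--\eqref{eq:across} give $|S_0(y,z_0)|\ge M-4\nu$. By \eqref{eq:chord}, the cut at $z_0$ has $|U|\ge M-7\nu$. Its denominator is at most $v+2m/\nu^2$, while every split has $W\ge v-1/4$. For $B_1$ large, the selected split must therefore have $|U|\ge M-8\nu$. By the list above, it is a left cut at some $z$ with
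\begin{equation}\label{eq:near}
z-y<1,\qquad |S(y,z)|\ge M-9\nu.
\end{equation}

\emph{Step 2: it cannot jump over $[k+\frac1{10},k+\frac15]$ for any integer $k$.} Suppose $[y,z]$ meets this interval. We claim that $z-y\le11\nu$. We may assume $z-y\ge\nu^2$, so that $|S_0(y,z)|\ge M-11\nu$ by \eqref{eq:chord} and \eqref{eq:near}.

If $y<k$, write $y=k-a$ and $z=k+b$, where $a+b<1$ and $b\ge1/10$. Then \eqref{eq:across} gives $|S_0|\le1-a-b\le M-1/10$, a contradiction. Hence $k\le y\le k+1/5$ and $M=1-2\langle y\rangle\ge3/5$. If $z>k+1$, then $|S_0|\le(1/4)/(4/5)$, again a contradiction. So \eqref{eq:within} applies and gives $S_0=M-(z-y)\ge-1/5$. Since $|S_0|\ge M-11\nu>1/5$, the slope $S_0$ is positive and the claim follows.

\emph{Step 3: cuts meeting these intervals are thin.} Let $\ell=z-y$ for such a cut. By Step 2, $\omega$ has slope $-2$ throughout $[y,z]$, and $0<U\le1$. Moving the cut to $y+\ell/2$ increases $U$ by $\ell/2$, so it multiplies $u^2$ by at least $1+\ell$. The new denominator is at most $v+5m/(2\ell)$. Optimality of $z$ requires
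\[
(1+\ell)(v-\tfrac14)\le v+\frac{5m}{2\ell}.
\]
Thus $\ell^2\le3m/(v-1/4)\le81m/\kappa$.

\emph{Conclusion.} By Step 1, the larger child is $\{mX_0\ge z\}$, so the argument can be repeated from the root until the left endpoint exceeds $m/4$. The intervals of Step 2 inside $[0,m/4]$ have total length $m/40$. By Step 3, each cut covers at most $9\sqrt{m/\kappa}$ of this length. At every depth $D<\sqrt{\kappa m}/360$, there is therefore a terminal node $\{mX_0\ge y\}$ with $y\le m/4$. Its uncut coordinates $X_1,\dots,X_m$ contribute error at least
\[
\frac34\cdot\frac m{12}\Big(\frac\zeta{10m}\Big)^2=\frac{\zeta^2}{1600\,m}.
\]
Let $m$ be the largest multiple of four for which this exceeds $\eps$. For small $\eps_0$, we have $m\ge1/\nu$ and $c/\eps\le m\le C/\eps$. If $\kappa\ge B_1m$, we conclude that $D_{\rm Lip}\ge c\sqrt{\kappa/\eps}$. If $\kappa<B_1m$, then $\sqrt{\kappa/\eps}\le C/\eps$. Together with Appendix~\ref{app:easy}, this proves the lower bound in \eqref{eq:lip} and completes the proof of Theorem~\ref{thm:main}. \qed

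\section{Finite sample behavior}\label{app:sample}

\noindent\textbf{Proof of Theorem~\ref{thm:sample}:}
Since $Ch\le b$, we may assume that $h$ is below any fixed universal constant. Write $|w|$ for the length of an interval, and put $\sigma_-^2=\sigma^2(b)$ and $\sigma_+^2=\sigma^2(1-2b)$. The definition of $h$ gives
\[
b\sigma_+^2\ge\sigma_-^2/h^2,\qquad \kappa\log n\le nh^3,\qquad n_{\min}\le nh .
\]
Given the covariates, the residuals $e_i=Z_i-X_i$ are independent with mean zero and variance $\sigma^2(X_i)$. By \eqref{eq:ref}, $|e_i|=I_i\sigma^2(X_i)$ lies in $[0,\kappa]$ and has mean one.

\emph{Concentration.} With probability at least $1-C/n$, the following hold for all intervals $w$.
\begin{itemize}
\item[(i)] $\big|n(w)/n-|w|\big|\le2h^{3/2}$. If $|w|\ge h$, the mean of the $X_i$ in $w$ is within $h$ of the midpoint of $w$.
\item[(ii)] If $n(w)\ge\kappa\log n$, the mean of the $e_i$ in $w$ is at most $C\sqrt{\kappa\log n/n(w)}$ in absolute value.
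\item[(iii)] If $w\subset[0,b]$ and $|w|\ge h$, the mean of the $e_i^2$ in $w$ is at most $C\sigma_-^2$.
\item[(iv)] $\sum_{X_i\in[1-2b,1-b]}e_i^2\ge nb\sigma_+^2/4$.
\end{itemize}
For (i), the Dvoretzky--Kiefer--Wolfowitz inequality bounds the error of the empirical distribution function by $\sqrt{\log n/n}\le h^{3/2}$ with probability at least $1-2/n^2$. Integration by parts then gives the statement about means. In particular, $|w|\ge h$ implies $n(w)\ge n|w|/2\ge\kappa\log n/(2h^2)$.

For the other statements, condition on the covariates, so that intervals determine at most $n^2$ sets of indices. Bernstein's inequality and a union bound give (ii). The upper Chernoff bound for $e_i^2/\sigma_-^4\in[0,1]$ and a union bound give (iii), because the means sum to at most $n(w)/\sigma_-^2$ and this number exceeds $\log n$. For (iv), use $e_i^2\ge\sigma_+^2|e_i|$ on $[1-2b,1-b]$ and the lower Chernoff bound for $|e_i|/\kappa$.

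Work on this event. By (i) and (ii), there is a universal $B_2$ such that $|\widehat\delta(w)-\delta(w)|\le B_2h$ whenever $|w|\ge h$.

\emph{Part (a).} Let $t$ be an interval containing $[b-2h,1-b]$. Since $e_i^2\le2\{Z_i-\widehat\delta(t)\}^2+8$, statement (iv) gives
\[
\widehat v:=\widehat v(t)\ge b\sigma_+^2/8-4\ge\sigma_-^2/(16h^2).
\]
Identity \eqref{eq:id} is algebraic, so it holds for the empirical distribution. Also, an end interval $s$ of $t$ has $|\delta(s)-\delta(t)|=(|t|-|s|)/2$.

Consider removing the leftmost interval of length $2h$. By (i), this split is permissible and has $h\le\widehat p\le1/2$. The interval lies in $[0,b]$, so (iii) gives $\widehat v_s\le C\sigma_-^2$. Hence
\[
1\ge|\widehat u|\ge|t|/2-(1+2B_2)h,\qquad \widehat W\le\widehat v+C\sigma_-^2/h\le(1+Ch)\widehat v .
\]
Any split whose two children have length at least $B_3h$, where $B_3\ge2$, satisfies $\widehat\gamma\le\widehat u^2\le1$ and
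\[
|\widehat u|\le|t|/2-(B_3/2-2B_2)h,\qquad \widehat W\ge\widehat v-1\ge(1-16h^2)\widehat v .
\]
For a large universal $B_3$, every split of the second kind has a strictly smaller criterion than the first split. The selected split therefore removes an end interval of length less than $B_3h$.

If $DB_3h\le b$, this argument applies successively to the larger child at levels $0,\dots,D-1$. It leaves a terminal node of length at least $1-DB_3h$. The error is at least $(1-DB_3h)^3/12$, while $\Var[\tau(X)]=1/12$. This proves (a).

\emph{Part (b).} The pooled criterion maximizes $\widehat\gamma=\widehat p\,\widehat q\,\{\widehat\delta(l)-\widehat\delta(r)\}^2$. For a root split at $z\in[h,1-h]$, the bounds above give $\widehat\gamma=z(1-z)/4+O(h)$. For any other permissible split, $\widehat p\le2h$, and (ii) applies to the smaller child because $n_{\min}\ge\kappa\log n$. Then
\[
\widehat\gamma\le2\widehat p\,\widehat u^2\le C(\widehat p+\kappa\log n/n)\le Ch.
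\]
So $\widehat\gamma=z(1-z)/4+O(h)$ for all permissible splits. Since $z=1/2$ is permissible, the selected split has $3z(1-z)\ge3/4-Ch$. \qed

\section{Estimated trees and balanced criteria}\label{app:other}

The sets $\{x_j<z\}$ and $\{x_j\le z\}$ form a compact family under the distance $P(w\triangle w')$. Indeed, any sequence has a subsequence with fixed $j$, fixed type and monotone $z$. Extend $G$ by zero when a child has probability zero. Under A.1--A.2,
\begin{equation}\label{eq:small}
G(l,r)\le\min\{P(l),P(r)\},
\end{equation}
so the extension is continuous and its maximum is attained. The same reasoning applies to $\gamma\le2p$ and to $p^\beta G$.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:transfer}:}
Every subsequence has a further subsequence along which the hypotheses hold almost surely. Along it, \eqref{eq:small} shows that splits that are not permissible eventually have $G\le\alpha_n$. Hence every node of $\widehat\psi$ above level $D$ maximizes $G$ up to $o(1)$, where an unsplit node is treated as having an empty child.

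A tree of depth $D$ is specified by $2^D-1$ members of the compact family above. By continuity, every limit point of $\widehat\psi$ maximizes $G$ at every node. Where the maximum is zero, Lemma~\ref{lem:basic} gives $R=0$, and further splitting does not change the error. So every limit point has the error of a population tree. Since $\cR$ is continuous in the same distance, the proposition follows. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:beta}:}
Since $p\ge p|u|$, Lemma~\ref{lem:basic} shows that the maximum of $p^\beta\Gamma$ is at least $R^{2+\beta}/v$. By \eqref{eq:basic}, the selected split has $p^\beta u^2\ge\frac45R^{2+\beta}$. As $|u|\le1$ and $\beta\le1$,
\[
\gamma\ge pu^2\ge(p^\beta u^2)^{1/\beta}\ge(4/5)^{1/\beta}R^{1+2/\beta}.
\]
Jensen's inequality gives $\cR_{D+1}\le\cR_D-(4/5)^{1/\beta}\cR_D^{1+2/\beta}$. Thus $\cR_D^{-2/\beta}$ increases by at least $(2/\beta)(4/5)^{1/\beta}$ at each level, which proves the claim. \qed

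\end{document}
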